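# What one robust scale reveals about functional data: rigidity of the moment-free common principal components model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust projection-pursuit estimators of functional principal directions are Fisher-consistent when the squared scale of the projections is a quadratic form. This condition is used as a moment-free substitute for a covariance operator. We show that in infinite dimension it is very rigid. Under a weak mixing assumption, which covers independent scores and every law with a density with respect to an infinite-dimensional Gaussian measure, a quadratic squared MAD forces 22 finite moments. For symmetric laws these are exactly the Gaussian moments, and 22 cannot be replaced by 23. For a general M-scale, the exceptions are indexed by the positive zeros of a Mellin transform, and the scale characterizes Gaussian laws among symmetric mixing laws if and only if there are no such zeros. The same argument gives a Cramér–Wold theorem that uses only the median and one robust scale of each projection. For a class of scales that includes the Welsch and Student scales, we characterize all symmetric laws with a quadratic squared scale of infinite rank, without any mixing assumption.

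**Key Words:** Cramér–Wold theorem; Elliptical distribution; Fisher-consistency; Functional common principal components; M-scale; Projection-pursuit

**AMS Subject Classification:** 62G35, 62H25, 62E10, 60B11

## 1 Introduction

In the common principal components model of Flury (1984), the covariance matrices of several populations share their eigenvectors. Its functional version, the FCPC model, asks the same of covariance operators on a separable Hilbert space $\mathcal H$. Since a robust method should not presuppose second moments, Bali and Boente (2017) replace the standard deviation by a robust scale $\sigma$. They call the populations *strongly FCPC* if each one satisfies

$$\sigma^2(\langle\alpha,X\rangle)=\langle\alpha,\mathbf\Gamma\alpha\rangle\qquad\text{for all }\alpha\in\mathcal H,\tag{1}$$

with compact operators that have common, equally ordered eigenfunctions. Under (1), they identify the limits of their projection-pursuit estimators with these eigenfunctions. The one-population theory of Bali *et al.* (2011) relies on the same condition.

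Elliptical laws satisfy (1) for every scale. Bali *et al.* (2011) regard them as its main instance, while Bali and Boente (2017) point out that the condition is more general. How much more general it is determines the reach of the theory. In finite dimension, (1) says little. Start from $N(0,I)$ in $\mathbb R^2$ and move the mass of a small centred ball to two opposite points inside that ball. The median absolute deviation (MAD) of each projection stays the same, although the covariance matrix is no longer a multiple of $I$.

Earlier results address neighbouring questions. By the theorem of Schoenberg (1938), elliptical laws of infinite rank are scale mixtures of Gaussian laws; see Boente *et al.* (2014). There, the whole distribution of the standardized projection is assumed not to depend on the direction, whereas (1) prescribes one number per direction. Cramér–Wold theorems, such as that of Fraiman *et al.* (2022) for elliptical laws, also use whole projected distributions. Virta (2018) proves, under a continuity condition, that the standard deviation is the only scale satisfying (1) at *every* multivariate law with finite variance. We fix the scale and ask for the laws. We know of no previous answer to this question in infinite dimension.

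The answer comes from adding a high-frequency direction to $\alpha$, which amounts to adding an independent Gaussian variable to $\langle\alpha,X\rangle$. The scale of such sums determines the tail index and the variance of the projection, and with the median it determines the higher moments. The only failures occur at certain *resonant exponents*, which depend on the scale alone. For the MAD, the first one lies between 22.19 and 22.31.

Several tools are borrowed. Extracting conditionally independent limits from a sequence of random variables goes back to Rényi (1958) and Aldous (1981). Real zeros of a Mellin transform, and counterexamples with fractional powers in a characteristic function, appear in Linnik's theory of identically distributed linear forms (Kagan *et al.*, 1973, Chapter 2). Mellin zeros also obstruct the inverse tail problems of Jacobsen *et al.* (2009). The eigenvalue problem in Section 3 is of the kind met at square-root boundaries (Breiman, 1967).

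Section 2 fixes notation and shows that (1) is necessary for a natural form of Fisher-consistency. Section 3 introduces the resonant exponents, and Section 4 states the main theorems. The MAD and the biweight scale are treated in Section 5. Section 6 removes the mixing assumption for a class of smooth scales, and Section 7 concludes. Appendix A contains three lemmas and Appendix B the remaining proofs.

## 2 Preliminaries

### 2.1 Scales: notation and definitions

Throughout, $Z$ is a standard normal variable, independent of everything else, with density $\varphi$ and distribution function $\Phi$. Independent copies are marked with a prime. The median $\operatorname{med}Y$ is the midpoint of the interval of medians. The *tail index* of $Y$ is $\sup\{r\ge0:\mathbb E|Y|^r<\infty\}$. *Symmetric* means symmetric about the origin.

Fix $b\in(0,1)$ and a random variable $U>0$, independent of all others, and let $\chi(y)=\mathbb P(U<|y|)$. Up to its values at jumps, every even score function that increases from $\chi(0+)=0$ to $\chi(\infty)=1$ has this form. The associated M-scale is

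$$\sigma(Y)=\inf\Big\{s>0:\ \mathbb E\,\chi\Big(\frac{Y-\operatorname{med}Y}{s}\Big)\le b\Big\}.$$

We rescale $U$ so that $\sigma(Z)=1$. Two families will be of special interest.

- **Power scores.** Here $\chi(y)=1-(1-y^2/c^2)^q$ for $|y|\le c$, and $\chi(y)=1$ otherwise, with $q\ge0$ an integer. For $b=1/2$, the choice $q=0$ gives the normalized MAD, with $c=\Phi^{-1}(3/4)=0.67449\ldots$. The choice $q=3$ gives Tukey's biweight scale, with $c=1.5476\ldots$. Up to normalization, these are the two robust scales used by Bali and Boente (2017).
- **Gaussian-mixture scores.** Here $1-\chi(y)=\mathbb E\exp\{-y^2/(2T^2)\}$ for a random variable $T>0$. A constant $T$ gives the Welsch scale. The score $y^2/(c^2+y^2)$ of the Student maximum likelihood scale also belongs to this family.

For a random element $X\sim P$ of $\mathcal H$, we write $\sigma_P(\alpha)$, $m_P(\alpha)$ and $\kappa_P(\alpha)$ for the scale, the median and the tail index of $\langle\alpha,X\rangle$. The condition under study is the following.

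**A1.** There is a compact, self-adjoint, positive semidefinite operator $\mathbf\Gamma$ such that $\sigma_P^2(\alpha)=\langle\alpha,\mathbf\Gamma\alpha\rangle$ for all $\alpha\in\mathcal H$.

### 2.2 Fisher-consistency

Condition **A1** is usually offered as a sufficient condition. It becomes necessary if Fisher-consistency is to survive linear preprocessing of the curves.

**Lemma 2.1.** *Let $\dim\mathcal H\ge3$ and let $\mathbf\Gamma_0$ be compact, self-adjoint and positive definite. The following are equivalent.*

a) *$\sigma_P^2(\alpha)$ is a constant multiple of $\langle\alpha,\mathbf\Gamma_0\alpha\rangle$.*

b) *For every bounded linear map $B:\mathcal H\to\mathbb R^2$, each leading unit eigenvector of $B\mathbf\Gamma_0B^*$ maximizes $\sigma(u^{\rm T}BX)$ over unit vectors $u$.*

## 3 The resonant exponents

Define the holomorphic function

$$M(z)=\int_0^\infty \xi^{z-1}e^{-\xi^2/2}\,\mathbb E\sin(U\xi)\,d\xi,\qquad \operatorname{Re}z>0 .$$

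**Definition 3.1.** *The resonant exponents of the scale are the elements of $\mathcal Z=\{a>0:M(a)=0\}$. We put $a_*=\inf\mathcal Z$, with $a_*=\infty$ if $\mathcal Z$ is empty.*

**Lemma 3.1.**

a) *For every M-scale, $a_*>2$.*

b) *For Gaussian-mixture scores, $\mathcal Z$ is empty.*

c) *For a power score, let $\nu=q+1/2$. Then $\mathcal Z=\{a_1<a_2<\cdots\}$ is the set of radial Dirichlet eigenvalues of $-\Delta+|x|^2/4+\nu$ on the ball of radius $c$ in $\mathbb R^{2q+3}$. If $j_{\nu,n}$ is the $n$th positive zero of the Bessel function $J_\nu$, then*

$$0\le a_n-\frac{j_{\nu,n}^2}{c^2}-\nu\le\frac{c^2}{4}.\tag{2}$$

Since $j_{1/2,n}=n\pi$ and $j_{7/2,1}=6.9879\ldots$, we obtain

$$22.19<a_*<22.31\ \text{ for the MAD},\qquad 23.8<a_*<24.5\ \text{ for the biweight scale}.\tag{3}$$

## 4 Identifiability and rigidity

We use two assumptions on $X\sim P$. Neither involves moments.

**C1.** There is a sequence $\beta_n\in\mathcal H$ with $\sigma_P(\beta_n)=1$ such that, for every real $\theta$ and every Borel set $A\subset\mathcal H$,
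$$\operatorname{cov}\big(e^{\mathrm i\theta\langle\beta_n,X\rangle},\,I_A(X)\big)\to0 .$$

**C2.** On the linear span of this sequence, $\sigma_P^2$ is bounded above by a quadratic form $\Psi$ with $\sup_n\Psi(\beta_n)<\infty$.

**Remark 4.1.** Assumption **C1** says that some sequence of standardized projections is asymptotically independent of the curve. By the reverse martingale theorem, it holds if the scores $\langle\phi_j,X\rangle$ in some orthonormal basis have a trivial tail $\sigma$-field and infinitely many of them have positive scale. This includes independent scores.

Assumption **C2** is automatic under **A1**. It also holds if the variances of $\langle\beta_n,X\rangle$ are bounded, because $\sigma^2(Y)\le C\operatorname{var}Y$ by Chebyshev's inequality.

Both assumptions hold for *every* law that is absolutely continuous with respect to a centred Gaussian measure of infinite rank, such as Brownian motion with an adapted drift of finite energy. Indeed, absolute continuity preserves tail triviality, the Gaussian limit of the standardized scores, and the tightness of the family of standardized projections.

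The first theorem describes what the function $\sigma_P$ determines. It does not assume **A1**.

**Theorem 4.1.** *Let $P$ satisfy **C1** and **C2**. Let $Q$ satisfy $\sigma_Q=\sigma_P$, and also **C1** with the same sequence. Then the following hold for every $\alpha\in\mathcal H$.*

a) *The variance of $\langle\alpha,X\rangle$, finite or not, is the same under $P$ and $Q$.*

b) *If $\kappa_P(\alpha)\ne\kappa_Q(\alpha)$, then the smaller of the two is a resonant exponent.*

c) *Suppose also that $m_P=m_Q$. If $j$ is the least positive integer for which the $j$th moments of $\langle\alpha,X\rangle$ under $P$ and $Q$ are finite and different, then $j$ is even and resonant.*

*Moreover, $P=Q$ in each of the following cases.*

d) *$m_P=m_Q$, the set $\mathcal Z$ is empty, and the projections of $P$ are determined by their moments.*

e) *$\sigma$ is the Welsch scale, and $P$ and $Q$ are symmetric.*

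Thus, within this class, the MADs of the projections determine the covariance operator and whether it exists. The second theorem gives the exact strength of **A1**.

**Theorem 4.2.** *Let $X\sim P$ satisfy **A1** and **C1**.*

a) *$\mathbb E\|X\|^r<\infty$ for every $0<r<a_*$, and $\mathbf\Gamma$ is the covariance operator of $X$. The tail index of every projection belongs to $\mathcal Z\cup\{\infty\}$.*

b) *If $X$ is symmetric, all its moments of integer order less than $a_*$ are those of $N(0,\mathbf\Gamma)$. If in addition $\mathcal Z$ is empty, then $X\sim N(0,\mathbf\Gamma)$.*

*Conversely, let $a\in\mathcal Z$, and let $\mathbf\Gamma$ be any covariance operator of infinite rank.*

c) *There is a symmetric non-Gaussian law with independent scores that satisfies **C1**, and **A1** with this $\mathbf\Gamma$. If $a$ is not an even integer, its first score has tail index $a$. If $a$ is an even integer, the $a$th moment of that score differs from the Gaussian one.*

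In particular, **A1** characterizes the Gaussian laws among symmetric laws satisfying **C1** if and only if $M$ has no positive zero.

Non-Gaussian elliptical laws carry a random radial factor, and the theorem extends to laws with such a factor.

**Corollary 4.1.** *Let $X=VX_0$, where $V>0$ is independent of $X_0$, and $X_0$ is symmetric with tail-trivial scores in some orthonormal basis. Suppose that $X$ satisfies **A1** with $\mathbf\Gamma$ of infinite rank. Then $X_0$ has a covariance operator, proportional to $\mathbf\Gamma$. For a Gaussian-mixture score, $X_0$ is Gaussian, so that $X$ is elliptical.*

## 5 Example: the MAD and the biweight scale

Theorem 4.2 and (3) have the following immediate consequence.

**Corollary 5.1.** *Let $X_1,\dots,X_k$ satisfy **C1** and be strongly FCPC for the MAD or for the biweight scale. Then $\mathbb E\|X_i\|^{22}<\infty$, and the covariance operators follow the classical FCPC model. A symmetric population has Gaussian moments up to order 22. For the MAD, the moment of order 23 may be infinite.*

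For power scores, the possible departures from normality have an explicit form.

**Theorem 5.1.** *Consider a power score, and let $X$ be symmetric and satisfy **A1** and **C1**. For each $\alpha\in\mathcal H$ there are real numbers $\epsilon_n(\alpha)$ such that*

$$\mathbb E\,e^{\mathrm i\xi\langle\alpha,X\rangle}=e^{-\xi^2\langle\alpha,\mathbf\Gamma\alpha\rangle/2}\Big(1+\sum_{n\ge1}\epsilon_n(\alpha)|\xi|^{a_n}\Big),\tag{4}$$

*where the series converges absolutely for all real $\xi$.*

Non-Gaussian functional data are often modelled by an expansion with independent non-Gaussian scores. The next result shows that **A1** excludes nearly all symmetric models of this kind.

**Theorem 5.2.** *Let $X=\sum_j\zeta_j\phi_j$, where $\{\phi_j\}$ is an orthonormal basis and the $\zeta_j$ are independent and symmetric. Suppose that **A1** holds with $\mathbf\Gamma$ of infinite rank.*

a) *For the MAD, at most one $\zeta_j$ is non-Gaussian.*

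b) *For any power score, if the $\zeta_j$ have the same law up to scale factors, then $X$ is Gaussian.*

By Theorem 4.2 c), the single exception allowed in a) does occur.

## 6 Laws without mixing

For Gaussian-mixture scores, **C1** can be dropped altogether.

**Theorem 6.1.** *Consider a Gaussian-mixture score with mixing variable $T$. Let $X$ be symmetric, and let $\mathbf\Gamma$ be compact, self-adjoint, positive semidefinite and of infinite rank. Then **A1** holds with $\mathbf\Gamma$ if and only if $\mathbf\Gamma$ has finite trace and there is a measurable function $V=V(X)\in[0,\infty)$ such that*

$$\mathbb E\Big[\frac TS\;g\Big(\frac{X+TN}{S}\Big)\Big]=(1-b)\,\mathbb E\,g(N)\tag{5}$$

*for all bounded measurable $g$. Here $S=(T^2+V^2)^{1/2}$, $N\sim N(0,\mathbf\Gamma)$, and $X$, $T$, $N$ are independent.*

In words, the curve becomes exactly Gaussian after adding noise, dividing by a radial variable and reweighting. By Jensen's inequality,
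$$\mathbb E\big[(T/S)\,e^{\langle\alpha,X\rangle/S}\big]\le(1-b)\,e^{\langle\alpha,\mathbf\Gamma\alpha\rangle/2}.$$
In this sense, a single scalar variable accounts for all the heavy tails that **A1** permits. Unlike Schoenberg's representation, (5) does not require the normalized curve to be independent of the radial variable.

## 7 Concluding Remarks

For mixing laws, the moment-free FCPC model is a small part of the classical model that it was meant to extend. Outside it, the projection-pursuit estimators can still converge to their population functionals. By Lemma 2.1, however, these functionals cannot be the eigenfunctions of one dispersion operator for all linear images of the data. Our results concern the uncontaminated model and do not affect the resistance of the estimators to outliers.

Two questions remain open. We have no analogue of Theorem 6.1 for power scores. We also do not know whether some resonant exponent of the MAD is an even integer, which would mean that $\Phi^{-1}(3/4)$ is a zero of a Hermite polynomial. None of the statements above depends on this.

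## A Appendix A: Preliminary results

**Lemma A.1.**

a) *If $Y_n\Rightarrow Y$ and $Y$ has a positive density, then $\operatorname{med}Y_n\to\operatorname{med}Y$ and $\sigma(Y_n)\to\sigma(Y)$. If $Y_n$ tends to a constant in probability, then $\sigma(Y_n)\to0$.*

b) *There is $u_0$ such that $\sigma(Y)\le L$, with $L>0$, implies $\mathbb P(|Y-Y'|\le4u_0L)\ge(1-b)^2/4$.*

**Proof.** a) The median of $Y$ is unique, so the medians converge. Hence $\mathbb P(|Y_n-\operatorname{med}Y_n|>sU)$ converges for each $s>0$. In the first case the limit decreases strictly and continuously from 1 to 0, and in the second it is zero. Both claims follow.

b) Choose $u_0$ with $\mathbb P(U>u_0)\le(1-b)/2$. Since $\mathbb P(|Y-\operatorname{med}Y|\le2LU)\ge1-b$, we have $\mathbb P(|Y-\operatorname{med}Y|\le2Lu_0)\ge(1-b)/2$. Apply this to $Y$ and $Y'$. □

The next lemma reduces the problem to one dimension.

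**Lemma A.2.** *Let $P$ satisfy **C1** and **C2**, and let $Y=\langle\alpha,X\rangle$. There is a sequence $\gamma_n\in\mathcal H$ with $\sigma_P(\gamma_n)=1$ such that, for all real $t$,*

$$\sigma(tY+Z)=\lim_n\sigma_P(t\alpha+\gamma_n),\qquad \operatorname{med}(tY+Z)=\lim_n\{m_P(t\alpha+\gamma_n)-m_P(\gamma_n)\}.\tag{A.1}$$

*If $Q$ is as in Theorem 4.1, one sequence can be chosen to serve for both laws.*

**Proof.** Let $W_n=\langle\beta_n,X\rangle-m_P(\beta_n)$, with characteristic function $\psi_n$. Along a subsequence, the laws of $W_n-W_n'$ converge vaguely to a subprobability measure, whose Fourier transform we call $\psi$. By the Riemann–Lebesgue lemma, $\int|\psi_n|^2f\to\int\psi f$ for every $f\in L^1(\mathbb R)$.

Fix $\ell$ and consider the sums $S=\pm W_{n_1}\pm\dots\pm W_{n_\ell}$, with characteristic functions $\psi_S$. By **C2** and the parallelogram law, some choice of signs gives $\sigma(S)\le C\sqrt\ell$. For that choice, Lemma A.1 b) gives

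$$\mathbb E\,|\psi_S(Z/\sqrt\ell)|^2=\mathbb E\exp\{-(S-S')^2/(2\ell)\}\ge\delta,$$

where $\delta>0$ does not depend on $\ell$ or on the indices.

In **C1**, the indicator may be replaced by any bounded measurable function of $X$. Let $n_\ell\to\infty$, then $n_{\ell-1}\to\infty$, and so on. For each of the finitely many choices of signs, the left side of the last display has the same iterated limit. Therefore

$$\mathbb E\,\psi(Z/\sqrt\ell)^\ell\ge\delta\qquad\text{for all }\ell.\tag{A.2}$$

Since $|\psi|\le\psi(0)\le1$, this forces $\psi(0)=1$, so $W_n-W_n'$ is tight. By the symmetrization inequality, so is $W_n$. Along a further subsequence $W_n\Rightarrow W$, and $\psi\ge0$ is the characteristic function of $W-W'$.

If $\operatorname{var}W=\infty$, Fatou's lemma gives $\ell\{1-\psi(\theta/\sqrt\ell)\}\to\infty$ for $\theta\neq0$, which contradicts (A.2). Also, $W$ is not constant, because $\sigma(W_n)=1$. Hence $0<\operatorname{var}W<\infty$.

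By **C1**, the iterated limit in law of $(Y,W_{n_1},\dots,W_{n_\ell})$ has independent coordinates, and the last $\ell$ are distributed as $W$. The central limit theorem and a diagonal choice now give vectors $\tilde\gamma_\ell=\ell^{-1/2}(\beta_{n_1}+\dots+\beta_{n_\ell})$ and constants $c_\ell$ such that
$$(Y,\ \langle\tilde\gamma_\ell,X\rangle-c_\ell)\Rightarrow(Y,\ (\operatorname{var}W)^{1/2}Z).$$
Put $\gamma_\ell=\tilde\gamma_\ell/\sigma_P(\tilde\gamma_\ell)$ for large $\ell$. By Lemma A.1 a), $(Y,\langle\gamma_\ell,X\rangle-m_P(\gamma_\ell))\Rightarrow(Y,Z)$. The same lemma then gives (A.1).

Assumption **C2** involves only $\sigma_P$, so it also holds for $Q$. The subsequences and the diagonal choice can be made for both laws at once, and the normalizing factors agree. □

We now study $tY+Z$ for small $t$. Define

$$J(x,v)=\Phi(x/v)-\tfrac12,\qquad K(x,v)=\mathbb E\chi(x+vZ)-b,\qquad \mathbf F=(J,K),$$

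and abbreviate $K(x)=K(x,1)$. Both $J$ and $K$ are Gaussian convolutions of bounded functions. Hence all their partial derivatives are bounded on $\mathbb R\times[1/2,2]$, and $\partial_vK=v\,\partial_x^2K$. In the variable $x$, $J$ is odd and $K$ is even.

We have $K(0)=0$ and $K''(0)=2\mathbb E\,U\varphi(U)>0$. Also, $K'(x)=\mathbb E\{\varphi(x-U)-\varphi(x+U)\}>0$ for $x>0$. Thus, for some $c_0>0$,

$$K(x)\ge c_0\min(1,x^2).\tag{A.3}$$

Fourier inversion gives

$$K(x)=\frac2\pi\int_0^\infty(1-\cos x\xi)\,e^{-\xi^2/2}\,\mathbb E\sin(U\xi)\,\frac{d\xi}{\xi}.$$

In particular, $K^{(2p)}(0)=(-1)^{p+1}(2/\pi)M(2p)$ for $p\ge1$.

Let $K_p$ be $K$ minus its Taylor polynomial of degree $2p$. For $2p<\operatorname{Re}z<2p+2$, the corresponding remainder of $\cos x$ integrates against $x^{-z-1}$ over $(0,\infty)$ to
$$\Gamma(-z)\cos(\pi z/2)=-\frac{\pi}{2\Gamma(z+1)\sin(\pi z/2)}.$$
By Fubini's theorem, in the same strip,

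$$\int_0^\infty K_p(x)\,x^{-z-1}dx=\frac{M(z)}{\Gamma(z+1)\sin(\pi z/2)}.\tag{A.4}$$

We also use Landau's theorem (Widder, 1941, Chapter II, Theorem 5b): the Laplace transform of a positive measure on $[0,\infty)$ is singular at its abscissa of convergence, when that is finite. Consequently, if $Y$ has tail index $\kappa\in(0,\infty)$, then $z\mapsto\mathbb E|Y|^z$ has no holomorphic continuation to a neighbourhood of $\kappa$.

We say that a function of $t>0$ has an *even expansion of order $r$* if it differs from a smooth even function by $O(t^r)$ as $t\downarrow0$.

**Lemma A.3.** *Let $Y$ be a real random variable with tail index $\kappa$. Put $s(t)=\sigma(tY+Z)$ and $m(t)=\operatorname{med}(tY+Z)$.*

a) *If $\mathbb E|Y|^r<\infty$, with $r>0$, then $s$ has an even expansion of order $r$.*

b) *$s(t)=1+O(t^2)$ if and only if $\operatorname{var}Y<\infty$. In that case $s^2(t)=1+t^2\operatorname{var}Y+o(t^2)$.*

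c) *If $s$ has an even expansion of some order $\rho>\kappa$, then $\kappa\in\mathcal Z$.*

d) *Suppose that $\tilde Y$ gives the same functions $s$ and $m$. If $j$ is the least positive integer for which the $j$th moments of $Y$ and $\tilde Y$ are finite and different, then $j$ is even and $j\in\mathcal Z$.*

**Proof.** Put $\tau=t/s$, $\mu=m/s$ and $v=1/s$. By Lemma A.1, these are continuous in $t$, and $(\tau,\mu,v)\to(0,0,1)$ as $t\downarrow0$. The equations defining the median and the scale read

$$\mathbb E\,\mathbf F(\tau Y-\mu,v)=0.\tag{A.5}$$

We need two elementary facts. First, if $f$ is bounded with bounded derivatives and $\mathbb E|Y|^r<\infty$, Taylor's formula gives

$$\Big|\mathbb Ef(\tau Y)-\sum_{j<r}\frac{\tau^j\,\mathbb EY^j}{j!}f^{(j)}(0)\Big|\le C\tau^r\max_{j\le\lceil r\rceil}\|f^{(j)}\|_\infty.\tag{A.6}$$

For integer $r$, including the term $j=r$ leaves an error $o(\tau^r)\max_{j\le r+1}\|f^{(j)}\|_\infty$, by dominated convergence.

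Second, let $g$ be smooth and even with $g(0)=1$, and let $w=w(t)\to1$ satisfy $w=g(tw)+O(t^r)$. Then $w$ and $1/w$ have even expansions of order $r$. Indeed, for small $t$ the map $w\mapsto g(tw)$ is a contraction near 1, and its fixed point is a smooth even function of $t$.

a) Consider the truncated system

$$\sum_{j<r}\frac{\tau^j\,\mathbb EY^j}{j!}\,\partial_x^j\mathbf F(-\mu,v)=0.\tag{A.7}$$

It holds at $(\tau,\mu,v)=(0,0,1)$. Its Jacobian in $(\mu,v)$ at that point is the invertible matrix $\operatorname{diag}(-\varphi(0),K''(0))$. The system therefore has a unique local smooth solution $(\mu_r(\tau),v_r(\tau))$. Its solution set is invariant under $(\tau,\mu)\mapsto(-\tau,-\mu)$, so $\mu_r$ is odd and $v_r$ is even.

By (A.5) and (A.6), the true values satisfy (A.7) up to $O(\tau^r)$. Hence

$$\mu=\mu_r(\tau)+O(\tau^r),\qquad v=v_r(\tau)+O(\tau^r).\tag{A.8}$$

Since $\tau=tv$, the second fact proves a).

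b) By (A.3), (A.5) and the boundedness of $\partial_vK$,

$$\mathbb E\min\{1,(\tau Y-\mu)^2\}\le C|v-1|.\tag{A.9}$$

If $s=1+O(t^2)$, this gives $\mathbb E\min\{1,\tau^2(Y-Y')^2\}=O(\tau^2)$. Fatou's lemma then shows that $\operatorname{var}Y<\infty$.

Conversely, let the variance be finite. As $s$ is unchanged by shifts of $Y$, we may assume $\mathbb EY=0$. Then $\mu_2\equiv0$ and $v_2\equiv1$, so $\mu$ and $v-1$ are $O(\tau^2)$. Expanding the second equation of (A.5), we get
$$K''(0)\{v-1+\tau^2\,\mathbb EY^2/2\}=o(\tau^2),$$
which is the stated expansion.

c) The map $t\mapsto\tau$ is continuous and $\tau/t\to1$. For each small $\tau$, choose a preimage $t$ in a fixed small interval, and regard $\mu$ and $v$ as functions of $\tau$.

We have $v-1=O(\tau^{\min(2,\rho)})$ and $\mu\to0$. Thus (A.9) gives $\mathbb P(|Y|>2/\tau)=O(\tau^{\min(2,\rho)})$, and so $\kappa\ge\min(2,\rho)$. Since $\rho>\kappa$, it follows that $\kappa\ge2$.

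By hypothesis, $s=g(\tau s)+O(\tau^\rho)$ with $g$ smooth and even. By the second fact, $v=\tilde v(\tau)+O(\tau^\rho)$ with $\tilde v$ smooth and even.

Fix $r\in(\kappa-1,\kappa)$. Then $r>1$, and $\mu=O(\tau)$ by (A.8). The function $f(x)=K(x,1)-K(x-\mu,v)$ and each of its derivatives are therefore uniformly $O(\tau)$. By (A.5) and (A.6),

$$\mathbb EK(\tau Y)=\mathbb Ef(\tau Y)=D(\tau,\mu,v)+O(\tau^{r+1}),$$

where

$$D(\tau,\mu,v)=\sum_{j<r}\frac{\tau^j\,\mathbb EY^j}{j!}\big\{\partial_x^jK(0,1)-\partial_x^jK(-\mu,v)\big\}.$$

The function $D$ is smooth and invariant under $(\tau,\mu)\mapsto(-\tau,-\mu)$. Hence $\partial_\mu D=O(|\tau|+|\mu|)$. Using (A.8) for $\mu$, we obtain

$$\mathbb EK(\tau Y)=D\big(\tau,\mu_r(\tau),\tilde v(\tau)\big)+O(\tau^{\rho_1}),\qquad \rho_1=\min(\rho,r+1)\in(\kappa,\kappa+1).$$

This is an even expansion of order $\rho_1$.

Choose the integer $p$ with $2p<\kappa\le2p+2$. The function $\mathbb EK_p(\tau Y)$ also has an even expansion of order $\rho_1$, and it is $o(\tau^{2p})$ at zero. It therefore equals $C_1\tau^{2p+2}+O(\tau^{\rho_1})$ for some constant $C_1$. At infinity it is $O(\tau^{2p})$. Consequently,

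$$I(z)=\int_0^\infty\mathbb EK_p(\tau Y)\,\tau^{-z-1}d\tau$$

continues meromorphically to $2p<\operatorname{Re}z<\rho_1$, with at most a simple pole, at $2p+2$. For $2p<\operatorname{Re}z<\kappa$, Fubini's theorem and (A.4) give

$$M(z)\,\mathbb E|Y|^z=\Gamma(z+1)\sin(\pi z/2)\,I(z).$$

The sine cancels the possible pole, so the right side is holomorphic near $\kappa$. By Landau's theorem, $M(\kappa)=0$.

d) Both variables satisfy (A.5) with the same $(\tau,\mu,v)$. Expanding to order $j$ and subtracting, we find
$$\tau^j\,(\mathbb EY^j-\mathbb E\tilde Y^j)\,\partial_x^j\mathbf F(-\mu,v)=o(\tau^j).$$
Hence $\partial_x^j\mathbf F(0,1)=0$. For odd $j$, the first coordinate is $\varphi^{(j-1)}(0)\ne0$. So $j$ is even, and the second coordinate gives $M(j)=0$. □

## B Appendix B: Proofs

**Proof of Lemma 2.1.** The identity $\sigma(u^{\rm T}BX)=\sigma_P(B^*u)$ shows that a) implies b).

Conversely, let $\alpha_1,\alpha_2$ be orthonormal for the inner product $\langle\cdot,\mathbf\Gamma_0\,\cdot\rangle$, and let $Bx=(\langle\alpha_1,x\rangle,\langle\alpha_2,x\rangle)$. Then $B\mathbf\Gamma_0B^*=I$, so b) gives $\sigma_P(\alpha_1)=\sigma_P(\alpha_2)$. For this inner product, any two unit vectors are orthogonal to a common third unit vector. Thus $\sigma_P$ is constant on the unit sphere, and a) follows by homogeneity. □

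**Proof of Lemma 3.1.** a) By (A.3) and (A.4) with $p=0$, we have $M>0$ on $(0,2)$. Also, $M(2)=\pi K''(0)/2>0$, and $M$ is continuous.

b) Here $U$ is distributed as $T$ times an independent Rayleigh variable. Hence $\mathbb E\sin(U\xi)=\sqrt{\pi/2}\;\mathbb E\,T\xi e^{-T^2\xi^2/2}>0$ for $\xi>0$.

c) Let $d=2q+3$, and let $\Lambda(u)$ be the mean of $\cos(u\theta_1)$ for $\theta$ uniform on the unit sphere of $\mathbb R^d$. The density of $\theta_1$ is proportional to $(1-\theta_1^2)^q$. The Fourier transform of $1-\chi$, which equals $2\mathbb E\sin(U\xi)/\xi$, is therefore a positive multiple of $\Lambda(c\xi)$. Thus $M(a)$ is a positive multiple of the value at $|x|=c$ of

$$y_a(x)=\int_0^\infty\Lambda(|x|\xi)\,\xi^ae^{-\xi^2/2}d\xi,\qquad x\in\mathbb R^d.$$

We have $\Delta y_a=-y_{a+2}$. Integration by parts gives $x\cdot\nabla y_a=y_{a+2}-(a+1)y_a$. Hence

$$Ly_a=ay_a,\qquad L=-\Delta-x\cdot\nabla-1.$$

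The smooth radial solutions of $Ly=ay$ form a one-dimensional space, and $y_a(0)>0$. So $M(a)=0$ exactly when $a$ is a radial Dirichlet eigenvalue of $L$ on the ball of radius $c$.

Multiplication by $e^{|x|^2/4}$ conjugates $L$ to $-\Delta+|x|^2/4+\nu$. The radial Dirichlet eigenvalues of $-\Delta$ are $j_{\nu,n}^2/c^2$, so (2) follows from the min-max principle. □

**Proof of Theorem 4.1.** Let $Y$ and $\tilde Y$ have the laws of $\langle\alpha,X\rangle$ under $P$ and $Q$. By Lemma A.2, they give the same function $s$. If $m_P=m_Q$, they also give the same function $m$. Parts a) and c) now follow from Lemma A.3 b) and d).

For b), choose $\rho$ strictly between the two tail indices. Lemma A.3 a), applied to the variable with the larger index, shows that $s$ has an even expansion of order $\rho$. Then apply Lemma A.3 c) to the other variable.

In case d), part b) shows that $\tilde Y$ has all moments, and part c) shows that they equal those of $Y$. The two laws agree for every $\alpha$, so $P=Q$.

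In case e), $T$ is constant, and the scale equation reads

$$1-b=\frac{Ts}{\sqrt{1+T^2s^2}}\;\mathbb E\exp\Big\{-\frac{t^2Y^2}{2(1+T^2s^2)}\Big\},\qquad s=s(t).$$

The same equation holds for $\tilde Y$. The Laplace transforms of $Y^2$ and $\tilde Y^2$ thus agree on an interval, and hence everywhere. By symmetry, $Y$ and $\tilde Y$ have the same law, so $P=Q$. □

**Proof of Theorem 4.2.** a) Let $Y=\langle\alpha,X\rangle$. By (A.1) and **A1**,
$$\sigma^2(tY+Z)=1+t^2\langle\alpha,\mathbf\Gamma\alpha\rangle+2t\lim_n\langle\alpha,\mathbf\Gamma\gamma_n\rangle.$$
The left side is even in $t$, so the last term vanishes. Lemma A.3 b) gives $\operatorname{var}Y=\langle\alpha,\mathbf\Gamma\alpha\rangle$. Thus

$$\sigma^2(tY+Z)=1+t^2\operatorname{var}Y\qquad\text{for all }t.\tag{B.1}$$

By Lemma A.1 a), (B.1) extends to every $Y$ in the $L^2$-closure $\mathcal E$ of the centred projections. By Lemma A.3 c), every element of $\mathcal E$ has tail index in $\mathcal Z\cup\{\infty\}$.

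Fix $r\in(2,a_*)$. Then $\mathcal E\subset L^r$, and the closed graph theorem gives $\|Y\|_{L^r}\le C\|Y\|_{L^2}$ on $\mathcal E$. For an orthonormal basis $\{\phi_j\}$, put $S_n=\sum_{j\le n}\langle\phi_j,X-X'\rangle^2$. Minkowski's inequality gives
$$\|S_n\|_{L^{r/2}}\le2C^2\,\mathbb ES_n.$$
By the Paley–Zygmund inequality, $\mathbb P(S_n\ge\mathbb ES_n/2)$ is bounded away from zero. Since $S_n\le\|X-X'\|^2<\infty$, the sequence $\mathbb ES_n$ is bounded. Hence $\mathbb E\|X-X'\|^r<\infty$, and so $\mathbb E\|X\|^r<\infty$.

b) By (B.1) and symmetry, $Y$ gives the same functions $s$ and $m$ as a $N(0,\operatorname{var}Y)$ variable. Lemma A.3 d) shows that their moments of integer order below $a_*$ agree, and mixed moments follow by polarization. If $\mathcal Z$ is empty, all moments agree, so every projection is Gaussian.

c) Let

$$g_a(y)=\frac1\pi\int_0^\infty\xi^ae^{-\xi^2/2}\cos(y\xi)\,d\xi.$$

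If $a$ is an even integer, $g_a$ is $\varphi$ times an even polynomial of degree $a$. Otherwise, the standard asymptotic formula for Fourier integrals gives
$$g_a(y)\sim-\pi^{-1}\Gamma(a+1)\sin(\pi a/2)\,|y|^{-a-1}\qquad\text{as }|y|\to\infty.$$
In both cases $g_a$ is continuous, has integral zero, and has constant sign for large $|y|$. For a small $\epsilon\neq0$ of that sign, $\varphi+\epsilon g_a$ is a positive density. Its characteristic function is $e^{-\xi^2/2}(1+\epsilon|\xi|^a)$, and it has the stated tail or moment behaviour.

Let $(\lambda_j,\phi_j)$ be the eigenpairs of $\mathbf\Gamma$ with $\lambda_j>0$. Put $X=\sum_j\lambda_j^{1/2}\eta_j\phi_j$, where the $\eta_j$ are independent, $\eta_1$ has the density above, and the others are standard normal.

Suppose that $\langle\alpha,\mathbf\Gamma\alpha\rangle=1$, and put $t=\lambda_1^{1/2}|\langle\alpha,\phi_1\rangle|\le1$. Then $\langle\alpha,X\rangle$ has the positive symmetric density $\varphi+\epsilon t^ag_a$. Therefore

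$$\mathbb P(|\langle\alpha,X\rangle|\le U)=1-b+\frac2\pi\,\epsilon\,t^aM(a)=1-b,$$

and $\sigma_P(\alpha)=1$. If $\langle\alpha,\mathbf\Gamma\alpha\rangle=0$, the projection vanishes. Thus **A1** holds, and **C1** holds by Remark 4.1. □

**Proof of Corollary 4.1.** For symmetric $Y$ independent of $V$, the number $\sigma(VY)$ is the M-scale of $Y$ built from $U/V$. After normalizing that scale, $X_0$ satisfies **A1** for it, with a positive multiple of $\mathbf\Gamma$. Since the rank is infinite, infinitely many scores have positive scale, and **C1** follows from Remark 4.1. If the original score is a Gaussian mixture, so is the new one, with mixing variable proportional to $T/V$. Now apply Theorem 4.2 and Lemma 3.1. □

**Proof of Theorem 5.1.** We keep the notation of the proof of Lemma 3.1. A projection with zero variance vanishes, so by Theorem 4.2 we may assume that $Y=\langle\alpha,X\rangle$ has variance $\langle\alpha,\mathbf\Gamma\alpha\rangle=1$.

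Put $h(\xi)=e^{\xi^2/2}\,\mathbb Ee^{\mathrm i\xi Y}-1$, so that $|h(\xi)|\le2e^{\xi^2/2}$. Define

$$w(x,t)=\int_0^\infty\Lambda(|x|\xi)\,e^{-\xi^2/2}h(t\xi)\,d\xi,\qquad x\in\mathbb R^d,\quad 0<t<1.$$

The variable $tY+\sqrt{1-t^2}\,Z$ has characteristic function $e^{-\xi^2/2}(1+h(t\xi))$. By (B.1), it has scale 1, so it gives the same mean of $\chi$ as $Z$ does. By Parseval's formula, this says that $w(x,t)=0$ for $|x|=c$.

Next, $w(x,t)=t^{-1}W(x/t,t^{-2})$, where
$$W(x,u)=\int_0^\infty\Lambda(|x|\xi)\,e^{-u\xi^2/2}h(\xi)\,d\xi.$$
For $u>1$, the function $W$ is smooth and satisfies $\partial_uW=\Delta W/2$. It follows that $t\,\partial_tw=Lw$.

Let $e_n$ be the radial Dirichlet eigenfunctions of $L$, orthonormal for the weight $e^{|x|^2/2}$ on the ball of radius $c$. The operator $L$ is symmetric for this weight, and $w$ vanishes on the boundary. So the $n$th coefficient of $w(\cdot,t)$ equals $\omega_nt^{a_n}$ for a constant $\omega_n$. By Bessel's inequality, $\sup_n|\omega_n|t^{a_n}<\infty$ for every $t<1$.

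We have $e_n=e_n(0)\,y_{a_n}/y_{a_n}(0)$. The inequality $\Lambda(u)\ge1-u^2/2$ gives
$$y_a(x)/y_a(0)\ge1-(a+1)|x|^2/2.$$
As $e_n$ has norm one, this implies $|e_n(0)|\le Ca_n^{d/4}$. Put $\epsilon_n=\omega_ne_n(0)/y_{a_n}(0)$. By (2), $a_n$ grows like $n^2$. Hence, for every $t<1$,

$$\sum_n|\epsilon_n|\int_0^\infty(t\xi)^{a_n}e^{-\xi^2/2}d\xi=\sum_n|\omega_ne_n(0)|\,t^{a_n}<\infty.\tag{B.2}$$

The series $\tilde h(\xi)=\sum_n\epsilon_n\xi^{a_n}$ thus converges absolutely for almost all $\xi>0$. By monotonicity of the powers, it converges absolutely and locally uniformly for all $\xi\ge0$. Termwise integration shows that replacing $h$ by $\tilde h$ leaves $w$ unchanged on the ball.

Finally, let $H(\xi)=e^{-\xi^2/2}(h-\tilde h)(\xi/2)$. By the bound on $h$, and by (B.2) with $t=2^{-1/2}$, we have $\int_0^\infty e^{\xi^2/4}|H|<\infty$. Moreover, $\int_0^\infty\Lambda(u\xi)H(\xi)\,d\xi=0$ for $0\le u\le c$. All even Taylor coefficients of $\Lambda$ are nonzero, so all even moments of $H$ vanish. The cosine transform of $H$ is entire, and is therefore zero. Hence $h=\tilde h$, which is (4). □

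**Proof of Theorem 5.2.** Since $\mathbf\Gamma$ has infinite rank, infinitely many scores have positive scale. So **C1** holds, and Theorems 4.2 and 5.1 apply.

Write the characteristic function of $\zeta_j$ as $e^{-\xi^2\operatorname{var}\zeta_j/2}(1+h_j(\xi))$. If $\zeta_j$ is not Gaussian, (4) shows that $h_j(\xi)$ is asymptotic, as $\xi\downarrow0$, to a nonzero multiple of $\xi^{a(j)}$ for some $a(j)\in\mathcal Z$.

Let $A$ be a nonempty finite set of indices of non-Gaussian scores. Then

$$\prod_{j\in A}h_j=\sum_{B\subset A}(-1)^{|A|-|B|}\Big\{\prod_{j\in B}(1+h_j)-1\Big\}.$$

Apply (4) to the projection $\sum_{j\in B}\zeta_j$. Each expression in braces is then an absolutely convergent series in the powers $\xi^{a_n}$. Comparing leading terms at zero gives

$$\sum_{j\in A}a(j)\in\mathcal Z.\tag{B.3}$$

a) For the MAD, (2) shows that, for all indices $l,n,p$,
$$a_l+a_n-a_p\in\frac{\pi^2}{c^2}\,\mathbb Z+\Big[\frac12-\frac{c^2}4,\ \frac12+\frac{c^2}2\Big].$$
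The interval lies in $(0,1)$ and $\pi^2/c^2>21$, so this number is never zero. Thus (B.3) fails when $|A|=2$.

b) If the common law is not Gaussian, infinitely many scores have the same exponent $a$. By (B.3), every positive multiple of $a$ by an integer is then resonant. This contradicts the quadratic growth of $a_n$. □

**Proof of Theorem 6.1.** Fix $\alpha$ with $\langle\alpha,\mathbf\Gamma\alpha\rangle=1$, and let $Y=\langle\alpha,X\rangle$. For $0\le t<1$ and a function $V=V(X)\in[0,\infty]$, put

$$A_t=\frac{T}{\sqrt{T^2+(1-t^2)V^2}}\exp\Big\{-\frac{t^2Y^2}{2(T^2+(1-t^2)V^2)}\Big\},$$

with $A_t=0$ when $V=\infty$. For finite $V$, this is the mean over $Z$ of $\exp\{-(tY+\sqrt{1-t^2}\,VZ)^2/(2T^2)\}$. By bounded convergence,

$$\lim_{t\uparrow1}\mathbb EA_t=\mathbb E\big[e^{-Y^2/(2T^2)};\,V<\infty\big].\tag{B.4}$$

If $V$ is finite, put $G=\langle\alpha,X+TN\rangle/S$. Given $(X,T)$, this variable is $N(Y/S,T^2/S^2)$. A Gaussian integration then gives

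$$\mathbb E\Big[\frac TS\,e^{-uG^2/2}\Big]=\frac{\mathbb EA_t}{\sqrt{1+u}},\qquad u=\frac{t^2}{1-t^2}.\tag{B.5}$$

*Sufficiency.* By (5) and (B.5), $\mathbb EA_t=1-b$ for all $t<1$. By (B.4), $\mathbb E\chi(Y)=b$. As $\chi$ is strictly increasing on $[0,\infty)$, this gives $\sigma_P(\alpha)=1$. For a direction in the kernel of $\mathbf\Gamma$, (5) forces the projection of $X$ to vanish. Hence **A1** holds.

*Necessity.* Let $(\lambda_j,\phi_j)$ be the eigenpairs of $\mathbf\Gamma$ with $\lambda_j>0$. Put $\beta_j=\lambda_j^{-1/2}\phi_j$ and $\eta_j=\langle\beta_j,X\rangle$. Consider finitely supported probability weights $(w_{nj})_j$ such that
$$\max_jw_{nj}\to0\qquad\text{and}\qquad V_n^2=\sum_jw_{nj}\eta_j^2\to V^2\in[0,\infty]\quad\text{almost surely}.$$
We claim that, for any such weights,

$$\mathbb EA_t=1-b\qquad\text{for }0\le t<1.\tag{B.6}$$

To see this, take independent standard normal variables $Z_j$, independent of $(X,T)$, and form the random direction
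$$\alpha_n=t\alpha+\sqrt{1-t^2}\sum_jw_{nj}^{1/2}Z_j\beta_j.$$
Chebyshev's and Bessel's inequalities show that $\sigma_n^2=\langle\alpha_n,\mathbf\Gamma\alpha_n\rangle\to1$ in probability. Applying **A1** conditionally on the $Z_j$, we get
$$\mathbb E\exp\{-\langle\alpha_n,X\rangle^2/(2T^2\sigma_n^2)\}=1-b.$$
Since $\sup_{y\ge0}|e^{-y/s^2}-e^{-y}|\to0$ as $s\to1$, replacing $\sigma_n$ by 1 changes the left side by $o(1)$. Given $X$, the variable $\langle\alpha_n,X\rangle$ has the law of $tY+\sqrt{1-t^2}\,V_nZ$. Bounded convergence now proves (B.6).

If $\mathbf\Gamma$ had infinite trace, the weights $w_{nj}=\lambda_j/\sum_{l\le n}\lambda_l$ for $j\le n$ would give $V=0$. Then (B.6) at $t=0$ would read $1=1-b$. So the trace is finite.

We next use Lemma A1.1 of Delbaen and Schachermayer (1994): for nonnegative random variables $f_n$, there are finite convex combinations of $f_n,f_{n+1},\dots$ that converge almost surely in $[0,\infty]$. Applied to $f_n=n^{-1}\sum_{j\le n}\eta_j^2$, it provides weights as above, with $\max_jw_{nj}\le1/n$. The limit $V$ is an even function of $X$ and does not depend on $\alpha$.

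By (B.4), (B.6) and **A1**,
$$\mathbb E\big[e^{-Y^2/(2T^2)};\,V<\infty\big]=1-b=\mathbb E\,e^{-Y^2/(2T^2)},$$
so $V<\infty$ almost surely. By (B.6) at $t=0$, the variable $T/\{(1-b)S\}$ is a probability density. Under the reweighted probability, (B.5) says that $G^2$ has the Laplace transform of $Z^2$. Since $G$ is symmetric, it is standard normal.

By homogeneity, the reweighted law of $(X+TN)/S$ has the characteristic functional of $N(0,\mathbf\Gamma)$ at every direction outside the kernel of $\mathbf\Gamma$. These directions are dense in $\mathcal H$, so (5) follows by continuity. □
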